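# Hammerstein System Identification beyond the White Noise Rate when the Noise Spectrum Has Zeros

Claude

*Autonomous unpublished manuscript*

## SUMMARY

At a point of smoothness $s$, the non-linearity of a Hammerstein system can be recovered from $N$ measurements with error of order $N^{-s/(2s+1)}$, for white and coloured noise alike. We show that this order is not optimal if, at some frequency, the noise filter vanishes to a higher order than the system dynamics. We assume independent inputs with a density bounded above and below on an interval, sufficiently fast decay of both impulse responses, and some global smoothness of the non-linearity. If the non-linearity is $s$-Hölder and the excess order of the zero is $\alpha\ge1$, our algorithm recovers it, up to scale and translation, at the pointwise rate $N^{-s\alpha/(s+\alpha)}$. For a Lipschitz characteristic and a simple zero, $N^{-1/3}$ thus becomes $N^{-1/2}$. The algorithm uses the smoothness and a bound on the order of the zero, but neither the filters nor the location of the zero. Matching lower bounds are proved for every pair of non-zero exponentially stable filters, with Gaussian noise and uniform input.

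KEY WORDS: Hammerstein system; non-parametric identification; coloured noise; spectral zeros; multiresolution approximation; minimax rate

## 1. INTRODUCTION

This paper asks how accurately the static part of a Hammerstein system can be identified when the output noise is correlated. The starting point is Theorem 2 of Hasiewicz.¹ It states that a Haar multiresolution estimate converges as $O(N^{-1/3})$ in probability at points where the non-linearity and the input density are Lipschitz, whatever the stable noise filter. We show that the best attainable exponent does depend on this filter, and we determine it for exponentially stable systems with Gaussian noise.

Non-parametric identification of Hammerstein systems goes back to Greblicki and Pawlak.² Later kernel, orthogonal series, wavelet and nearest neighbour algorithms exploit higher smoothness $s$ or dispense with smoothness of the input density (References 3-5). Their benchmark is Stone's rate⁶ $N^{-s/(2s+1)}$, which is optimal under white Gaussian noise. Linton and Mammen⁷ use the correlation of the noise in a model with parametric filters, and improve the asymptotic variance but not the exponent. For static regression with random inputs, Yang⁸ determines when dependent errors slow the rate down. Negatively correlated errors are known to speed up smoothing on an ordered deterministic grid.⁹ That effect requires neighbours in time to be neighbours in the input space, and is lost for random inputs.

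The closest precedent for our result is finite-dimensional. Güntürk *et al.*¹⁰ reconstruct a vector from random linear measurements with increased accuracy when the errors are differences of a bounded sequence, as in sigma-delta converters. We know of no earlier result giving faster pointwise exponents, or matching lower bounds, for a non-parametric characteristic observed through unknown dynamics in such noise.

Let the characteristic have local smoothness $s$ and global mean square smoothness $\beta\in(0,s]$. Let the ratio of the noise and system transfer functions have a zero of order $\alpha\ge1$ on the unit circle. Under the assumptions of Section 2 and a known bound on the order of the zero, we obtain the rate

$$
N^{-\gamma s/(2s+1)},\qquad \gamma=\frac{\alpha(2\beta+1)}{\alpha+\beta}>1. \tag{1.1}
$$

If there is no such zero, the same algorithm retains the classical rate.

Several tools are borrowed. Regression within a frequency band is classical,¹¹ and so is local polynomial expansion of a transfer function.¹² Our pilot estimate follows the multilevel residual correction of Krieg¹³ and the sieve gradient method of Zhang and Simon.¹⁴ Its validation uses a one-sided bound in the spirit of Mendelson.¹⁵ The lower bound relies on a random matrix theorem of Brailovskaya and van Handel.¹⁶

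Section 2 states the problem and Section 3 prepares the tools. The algorithm is given in Section 4. Section 5 bounds its error, and Section 6 derives the rate (1.1) and its optimality. Examples and conclusions follow in Sections 7 and 8. The longer proofs are in the appendices.

## 2. THE HAMMERSTEIN SYSTEM

We observe $(x_k,y_k)$, $k=1,\dots,N$, from the system in steady state

$$
y_k=\sum_{p=0}^\infty\lambda_pR(x_{k-p})+z_k,\qquad z_k=\sum_{p=0}^\infty\omega_p\varepsilon_{k-p}. \tag{2.1}
$$

The transfer functions are $\Lambda(\theta)=\sum_p\lambda_pe^{ip\theta}$ and $\Omega(\theta)=\sum_p\omega_pe^{ip\theta}$.

Fix numbers $0<\beta\le s$ and $0<\kappa\le1\le M$, integers $q\ge2$ and $d\ge0$, and distinct points $x,a_0,a_1\in(0,1)$. These are known to the user. The symbol $\|\cdot\|$ denotes the $L^2[0,1]$ norm of a function, the $\ell^2$ norm of a sequence, or the operator norm of a matrix. Our assumptions are as follows.

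**(A1)** The $x_k$ are i.i.d. on $[0,1]$ with a density $f$ such that $\kappa\le f\le M$. The $\varepsilon_k$ are i.i.d. with mean zero and variance one, and are independent of the input.

**(A2)** $\sum_p(1+p)^q(|\lambda_p|+|\omega_p|)\le M$ and $|\lambda_d|\ge\kappa$.

**(A3)** $|R|\le M$ and $|R(a_1)-R(a_0)|\ge\kappa$. For each $v\in\{x,a_0,a_1\}$ there is a polynomial $P_v$ of degree less than $s$ such that $|R(t)-P_v(t)|\le M|t-v|^s$ on $[0,1]$.

**(A4)** $\|R-\Pi_jR\|\le M2^{-\beta j}$ for all $j\ge0$, where $\Pi_j$ is the multiresolution projection defined in Section 3.

As in Reference 1, only a scaled and translated version of $R$ is sought. We fix this version by the two reference points and estimate

$$
R^\circ(x)=\frac{R(x)-R(a_0)}{R(a_1)-R(a_0)}. \tag{2.2}
$$

Every stable rational filter has the summability required in (A2), for every $q$. Condition (A4) holds for $\beta$-Hölder functions. With $\beta\le1/2$ it also holds for functions of bounded variation, so jumps are allowed away from the three points. Compared with Reference 1, we need no smoothness of $f$. We do need a global lower bound on $f$, faster decay of the filters, and (A4).

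The polynomials $P_v$ are bounded by $2M$ and so have bounded derivatives. Hence $R$ stays within $\kappa/4$ of $R(a_0)$ and of $R(a_1)$ on intervals of fixed length, and

$$
C^{-1}\le\Big\|R-\int_0^1R\Big\|\le C. \tag{2.3}
$$

Here and below, $C$ denotes constants that depend only on the fixed quantities above, the law of $\varepsilon_k$ and the window profile chosen in Section 3. We always take $N$ sufficiently large. The statement $\zeta_N=O(r_N)$ *in probability* means that $\lim_{t\to\infty}\limsup_NP\{|\zeta_N|>tr_N\}=0$. It is *uniform* over a class if this remains true with $P$ replaced by its supremum over the class.

## 3. MULTIRESOLUTION SPACES AND NARROW-BAND WINDOWS

Let $V_j$ consist of the functions that are polynomials of degree less than $s$ on each dyadic cell of length $2^{-j}$ in $[0,1]$. Let $\Pi_j$ be the orthogonal projection on $V_j$. For $s\le1$ this is the Haar multiresolution approximation. Rescaled Legendre polynomials form an orthonormal basis $\mathcal B_j$ of $V_j$, and

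$$
\sum_{\varphi\in\mathcal B_j}\varphi(t)^2\le C2^j. \tag{3.1}
$$

We also need localization in frequency. A *band* is a pair $(T,\theta)$, where $T$ is a power of two with $\log^2N\le T\le N/\log^2N$, and $\theta\in[0,2\pi)$ is a multiple of $4\pi/T$. There are at most $N$ bands.

Fix a real non-zero $C^\infty$ function $G_0$ supported in $(1/4,1/2)$, and put $G(t)=G_0(t)-G_0(t-1/2)$. For a given band define

$$
g_r(k)=T^{-1/2}G^{(r)}(k/T)e^{ik\theta},\qquad k\in\mathbb Z,\quad 0\le r<q.
$$

These sequences vanish outside $\{1,\dots,T\}$. Each has sum zero, because its second half is the negative of its first half.

The Gram matrix of the $g_r$ does not depend on $\theta$. As $T\to\infty$ it tends to the Gram matrix of $G,\dots,G^{(q-1)}$, which is non-singular, as the Fourier transform shows. Orthonormalization therefore gives sequences $u_0,\dots,u_{q-1}$ with the same span and with

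$$
\sum_ku_r(k)=0,\qquad |u_r(k)|\le CT^{-1/2}. \tag{3.2}
$$

Define the filtered windows

$$
g^\lambda(k)=\sum_p\lambda_pg_0(k+p),\qquad g^\omega(k)=\sum_p\omega_pg_0(k+p).
$$

**Lemma 1**

Under (A2),

$$
\Big\|g^\lambda-\sum_{r<q}\frac{\Lambda^{(r)}(\theta)}{r!\,(iT)^r}\,g_r\Big\|\le CT^{-q}. \tag{3.3}
$$

The same holds for $g^\omega$ with $\Omega$ in place of $\Lambda$.

*Proof:* We have $T^{-1}\sum_k|G^{(q)}(k/T+t)|^2\le C$ for all real $t$. Taylor's formula with integral remainder and Minkowski's inequality thus give

$$
\Big\|g_0(\cdot+p)-e^{ip\theta}\sum_{r<q}\frac{(p/T)^r}{r!}g_r\Big\|\le C(p/T)^q.
$$

Multiply by $\lambda_p$, or by $\omega_p$, and sum over $p$. □

Write $g^\lambda=\sum_rc_ru_r+g^\perp$, with $g^\perp$ orthogonal to all the $u_r$. The unknown vector $c\in\mathbb C^q$ is the gain of the system in the band. By Lemma 1, both $g^\perp$ and the restriction of $g^\omega$ to $k\le0$ have norm at most $CT^{-q}$.

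## 4. IDENTIFICATION ALGORITHM

Divide the record into three consecutive parts of length $\lfloor N/3\rfloor$. For a given band, cut each part into $K=\lfloor N/(3T)\rfloor$ blocks of length $T$. Write $x_{lk},y_{lk},\varepsilon_{lk}$ for the signals at position $k$ relative to block $l$, so that $k\le0$ refers to times before the block. For $F:[0,1]\to\mathbb C^q$ put

$$
Y_l=\sum_{k=1}^Tg_0(k)y_{lk},\qquad A_lF=\sum_{r<q}\sum_{k=1}^Tu_r(k)F_r(x_{lk}).
$$

The functional $A_l$ is computable from the inputs and annihilates constants. Set $\bar R=R-ER(x_1)$ and $F^*=c\,(R-\int_0^1R)$. Since the windows have sum zero, (2.1) gives

$$
Y_l=A_lF^*+\xi_l,\qquad \xi_l=\sum_{k\le T}g^\perp(k)\bar R(x_{lk})+\sum_{k\le T}g^\omega(k)\varepsilon_{lk}. \tag{4.1}
$$

Near a zero of $\Omega$, each block thus supplies one very accurate random linear measurement of the characteristic. Such a measurement mixes the values of $R$ over the whole interval. We therefore estimate $R$ globally before estimating it locally.

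*Step 1: pilot estimate.* Let $\mathcal H_j$ be the space of $\mathbb C^q$-valued functions with components in $V_j$ and with integral zero. Let $a_{lj}\in\mathcal H_j$ represent $A_l$, so that $A_lF=\langle F,a_{lj}\rangle$ on $\mathcal H_j$.

Start from $F=0$. For $j=0,1,\dots,J$ in turn, take the next $L2^j$ blocks of the first part and update, block by block,

$$
F\leftarrow F+\mu2^{-j}(Y_l-A_lF)\,a_{lj}. \tag{4.2}
$$

Here $J$ is the largest integer with $L2^{J+1}\le K$. The constant $\mu>0$ and the integer $L$ depend only on $s,q,\kappa,M$ and are specified in the proof of Lemma 2. Call the result $\hat F$. This step is carried out for every band.

*Step 2: choice of the band.* On the second part compute

$$
\hat v=\frac1K\sum_l|Y_l-A_l\hat F|^2,\qquad \hat\nu=\frac{\hat v+T^{2-2q}}{\|\hat F\|^2}+K^{-2\beta}, \tag{4.3}
$$

with $\hat\nu=\infty$ if $\hat F=0$. Call a band *admissible* if $\hat\nu\le1/\log N$. Let $\hat n$ be the maximum of $N$ and of the numbers $K/\hat\nu$ over the admissible bands. If $\hat n>N$, select a band attaining this maximum.

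If $\hat n=N$, use the *plain window* instead. This means that $T=d+2$, $Y_l=y_{l,d+1}$ and $\hat F=0$, and that $A_l$ acts on scalar functions through the single vector $u_0=2^{-1/2}(1,0,\dots,0,-1)$.

*Step 3: local fit.* Set

$$
m=\Big\lfloor\frac{\log_2\hat n}{2s+1}\Big\rfloor,\qquad h=2^{-m}. \tag{4.4}
$$

Let $U$ be the union of the three dyadic cells of length $h$ that contain $x,a_0,a_1$. Among functions $F$ with components in $V_m$ and vanishing outside $U$, let $\tilde F$ minimize

$$
\sum_l\big|Y_l-A_l(\hat F\,1_{U^c})-A_lF\big|^2,
$$

where the sum runs over the third part. The estimate of (2.2) is

$$
R_N(x)=\operatorname{Re}\frac{\langle\tilde F(x)-\tilde F(a_0),\ \tilde F(a_1)-\tilde F(a_0)\rangle}{|\tilde F(a_1)-\tilde F(a_0)|^2}. \tag{4.5}
$$

We put $R_N(x)=0$ if the minimizer is not unique or the denominator vanishes.

## 5. CONVERGENCE OF THE ALGORITHM

The quality of a band is measured by

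$$
\rho=\|g^\omega\|^2+T^{2-2q},\qquad \nu=\frac{\rho}{|c|^2}+K^{-2\beta}, \tag{5.1}
$$

with $\nu=\infty$ if $c=0$. The first term of $\nu$ is a noise-to-signal ratio. The second accounts for the details of $R$ that $K$ measurements cannot resolve. Define the *effective number of measurements*

$$
n_N=\max\Big(\{N\}\cup\{K/\nu:\ (T,\theta)\text{ is a band with }\nu\le1/\log^2N\}\Big). \tag{5.2}
$$

This number is deterministic and depends on the system only through its two filters.

**Theorem 1**

Under (A1)-(A4),

$$
|R_N(x)-R^\circ(x)|=O\big(n_N^{-s/(2s+1)}\big)\quad\textit{in probability}. \tag{5.3}
$$

The bound is uniform over all $R,f,\{\lambda_p\},\{\omega_p\}$ satisfying these assumptions, the law of $\varepsilon_k$ being fixed.

*Proof:* See Appendix A.

Since $n_N\ge N$, the estimate is consistent and always attains at least the classical rate. The search over bands costs no logarithmic factor.

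## 6. RATE OF CONVERGENCE

We now evaluate $n_N$ when the noise spectrum has a zero. By a zero of order $0$ we mean a non-zero value.

**Theorem 2**

Let (A1)-(A4) hold. Suppose that at some frequency $\theta_0$ the function $\Lambda$ has a zero of exact order $p_0\ge0$ and $\Omega$ has a zero of order at least $p_0+\alpha$, where $\alpha\ge1$ is an integer and $p_0+\alpha<q$. Then

$$
|R_N(x)-R^\circ(x)|=O\big(N^{-\gamma s/(2s+1)}\big)\quad\textit{in probability},\qquad \gamma=\frac{\alpha(2\beta+1)}{\alpha+\beta}, \tag{6.1}
$$

uniformly in $R$ and $f$. For $\beta=s$ the rate is $N^{-s\alpha/(s+\alpha)}$.

*Proof:* In this proof constants may depend on the filters. Take a band with $T\asymp N^{\beta/(\alpha+\beta)}$ and with $\theta$ within $2\pi/T$ of $\theta_0$ modulo $2\pi$. Then $K\asymp N^{\alpha/(\alpha+\beta)}$.

Taylor's formula gives $T^{-r}|\Omega^{(r)}(\theta)|\le CT^{-p_0-\alpha}$ for all $r<q$. By Lemma 1 and the inequality $p_0+\alpha\le q-1$, we obtain $\rho\le CT^{-2p_0-2\alpha}$.

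The Gram matrix of the $g_r$ is uniformly non-singular, so Lemma 1 also gives

$$
|c|\ge C^{-1}|\Lambda^{(p_0)}(\theta)|T^{-p_0}-CT^{-q}.
$$

For large $N$ this is at least a constant multiple of $T^{-p_0}$. Hence $\nu\le C(T^{-2\alpha}+K^{-2\beta})\le CK^{-2\beta}$. The band therefore enters (5.2), and $n_N\ge K^{2\beta+1}/C\asymp N^\gamma$. Apply Theorem 1. □

The next theorem shows that these exponents cannot be improved, even by a user who knows both filters. If the impulse responses are non-zero and decay exponentially, then $\Omega/\Lambda$ is meromorphic near the real axis. Let $\alpha$ be the largest order of its real zeros, and let $\gamma$ be as in (6.1). If there are no real zeros, put $\alpha=0$ and $\gamma=1$.

**Theorem 3**

Fix non-zero, exponentially decaying $\{\lambda_p\}$ and $\{\omega_p\}$, and let $0<\beta\le s$. Let the $x_k$ be uniform on $[0,1]$ and the $\varepsilon_k$ standard normal. If $M$ is sufficiently large, there is $c_*>0$ such that

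$$
\liminf_{N\to\infty}\ \inf_{\hat R}\ \sup_R\ P\big\{|\hat R-R^\circ(x)|\ge c_*N^{-\gamma s/(2s+1)}\big\}\ge\frac14. \tag{6.2}
$$

The infimum is over all estimates, and the supremum is over all $R$ satisfying (A3) and (A4). The bound remains true if $R$ is also confined to a sufficiently large $\beta$-Hölder ball on $[0,1]$.

*Proof:* See Appendix B.

For these systems, Theorems 1-3 identify $N^{-\gamma s/(2s+1)}$ as the minimax pointwise rate. The estimate (4.5) attains it whenever (A2) holds with $q$ larger than the order of every real zero of $\Omega$. In particular, the classical rate is optimal if and only if $\Omega/\Lambda$ has no real zero.

## 7. EXAMPLES

Take the dynamics from the experiment in Reference 1, with non-zero coefficients $(\lambda_1,\dots,\lambda_4)=(1/2,1/4,1/8,1/16)$. Its transfer function has no real zero. Let $s=1$ and $q=3$. The table lists the rates given by Theorems 1 and 2 for two classes. The first consists of Lipschitz characteristics. The second consists of piecewise Lipschitz characteristics, such as a quantizer, with jumps away from $x,a_0,a_1$.

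| Noise $z_k$ | $\alpha$ | Lipschitz, $\beta=1$ | With jumps, $\beta=1/2$ |
|---|---|---|---|
| $\varepsilon_k+0.6\varepsilon_{k-1}+0.4\varepsilon_{k-2}+0.2\varepsilon_{k-3}$ | 0 | $N^{-1/3}$ | $N^{-1/3}$ |
| $\varepsilon_k+\varepsilon_{k-1}$ | 1 | $N^{-1/2}$ | $N^{-4/9}$ |
| $\varepsilon_k-2\varepsilon_{k-1}+\varepsilon_{k-2}$ | 2 | $N^{-2/3}$ | $N^{-8/15}$ |

The rate in Reference 1 is $N^{-1/3}$ in all six cases. The filter in the first row is the one simulated there.

An exact zero is not essential. Let $z_k=\varepsilon_k-(1-N^{-a})\varepsilon_{k-1}$ with $0<a\le1/2$, and let $\beta=1$. The band with $\theta=0$ and $T\asymp N^a$ has $\nu=O(N^{-2a})$ by Lemma 1. Since Theorem 1 is uniform over the filters, the error is $O(N^{-(1+a)/3})$ in probability.

## 8. CONCLUDING REMARKS

The main findings, under the assumptions of the respective theorems, are these.

1. A zero of the noise-to-system transfer ratio raises the effective number of measurements from $N$ to $N^\gamma$.
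2. One algorithm achieves this gain without knowing the filters or whether a zero exists. It needs only a finite noise variance.
3. When there is a zero, the optimal accuracy at a point depends on the smoothness of the characteristic far from that point, through $\beta$.

The results have the following limitations.

1. The quantities $s,\beta,q,\kappa,M$ and a lag $d$ with $|\lambda_d|\ge\kappa$ must be supplied.
2. Optimality is proved for Gaussian noise and exponentially stable filters only.
3. The statements are asymptotic. The constants have not been optimized and no simulations are reported.

## APPENDIX A

### A. Moment Bounds

Let $a,b$ be summable sequences, and let $\varphi,\psi$ be bounded functions with mean zero under $f$. In the expansion of the product below, a term has non-zero mean only if its four indices coincide or form two pairs. Applying the Cauchy-Schwarz inequality to the three pairings gives

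$$
E\Big|\sum_ka_k\varphi(x_k)\Big|^2\Big|\sum_kb_k\psi(x_k)\Big|^2
\le3\|a\|^2\|b\|^2E|\varphi|^2E|\psi|^2+\sum_k|a_kb_k|^2\,E|\varphi\psi|^2. \tag{A.1}
$$

Expectations of functions are taken under $f$.

Orthonormality of the $u_r$ gives $E|A_lF|^2=\sum_r\operatorname{var}F_r(x_1)$. Hence, for deterministic $F$ with integral zero,

$$
\kappa\|F\|^2\le E|A_lF|^2\le M\|F\|^2. \tag{A.2}
$$

Write $\xi_l=\xi_l^0+o_l$, where $\xi_l^0$ collects the terms of (4.1) with $1\le k\le T$, and $o_l$ those with $k\le0$. By Lemma 1,

$$
E|\xi_l|^2\le C\rho,\qquad E|o_l|^2\le CT^{-2q}. \tag{A.3}
$$

Since $A_l$ annihilates constants,

$$
\|a_{lj}\|^2=\sum_r\sum_{\varphi\in\mathcal B_j}\Big|\sum_ku_r(k)\big(\varphi(x_{lk})-E\varphi\big)\Big|^2.
$$

Sum (A.1) over $\mathcal B_j$, and use (3.1) and the independence of the noise from the input. For bounded deterministic $F$ this yields

$$
E\|a_{lj}\|^2|A_lF|^2\le C_12^j\|F\|^2,\qquad E\|a_{lj}\|^2|\xi_l|^2\le C2^j\rho, \tag{A.4}
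$$

where $C_1$ depends only on $s,q,M$.

### B. Error of the Pilot Estimate

**Lemma 2**

For every band, $E\|\hat F-F^*\|^2\le C(\rho+|c|^2K^{-2\beta})$.

*Proof:* Take $\mu=\min\{1,\kappa/(4C_1)\}$, and choose $L$ with $e^{-\mu\kappa L/2}\le2^{-2s-1}$. Consider one update at level $j$, and put

$$
\mu_j=\mu2^{-j},\qquad Q=F-\Pi_jF^*,\qquad e_l=A_l(F^*-\Pi_jF^*)+\xi_l,\qquad \rho_j=\rho+|c|^22^{-2\beta j}.
$$

The update replaces $Q$ by $Q'=Q+\mu_j(e_l-A_lQ)a_{lj}$. Therefore

$$
\|Q'\|^2\le\|Q\|^2-\mu_j|A_lQ|^2+\mu_j|e_l|^2+2\mu_j^2\|a_{lj}\|^2\big(|A_lQ|^2+|e_l|^2\big).
$$

The function $Q$ is independent of the inputs in block $l$. Assumption (A4) and the bounds (A.2)-(A.4) thus give

$$
E\|Q'\|^2\le(1-\kappa\mu_j/2)\,E\|Q\|^2+C\mu_j\rho_j.
$$

Let $\Delta_j$ be the value of $E\|F-F^*\|^2$ after level $j$, so that $\Delta_{-1}\le C|c|^2$. Iterate the last inequality $L2^j$ times and use the identity $\|F-F^*\|^2=\|Q\|^2+\|F^*-\Pi_jF^*\|^2$. The result is

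$$
\Delta_j\le2^{-2s-1}\Delta_{j-1}+C\rho_j.
$$

Since $\rho_{j-1}\le2^{2s}\rho_j$, induction gives $\Delta_J\le C\rho_J$. Finally, $2^J\asymp K$. □

### C. Reliability of the Band Selection

Let $\mathcal G$ be the $\sigma$-field generated by all inputs and innovations preceding the third part. For each band put

$$
\bar o=E\Big\{K^{-1}\sum_l|o_l|^2\ \Big|\ \mathcal G\Big\},
$$

where the sum runs over the third part.

**Lemma 3**

With probability tending to one, every admissible band has $c\ne0$ and

$$
\|\hat F-F^*\|^2+\rho+\bar o\le C|c|^2\hat\nu. \tag{A.5}
$$

*Proof:* By (A.3) and Markov's inequality, $\bar o$ exceeds $T^{2-2q}$ with probability at most $CT^{-2}$. The same is true of the average of $|o_l|^2$ over the second part. There are $T/2$ bands for each dyadic $T\ge\log^2N$. Hence, with probability tending to one, both quantities are at most $T^{2-2q}$ for all bands.

Fix a band and condition on the first part. In the second part, the variables $e_l^0=A_l(F^*-\hat F)+\xi_l^0$ are then i.i.d. Put

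$$
v=E|A_l(\Pi_JF^*-\hat F)|^2+\sum_{k=1}^T|g^\omega(k)|^2,\qquad b=|c|^2K^{-2\beta}+T^{-2q}.
$$

Choose a bounded centred function $\varepsilon'$ of $\varepsilon$ with $E(\varepsilon-\varepsilon')^2\le1/64$, and let

$$
S_l=A_l(\Pi_JF^*-\hat F)+\sum_{k=1}^Tg^\omega(k)\varepsilon'_{lk}.
$$

Writing $\|\cdot\|_2$ for the conditional root mean square, we have

$$
\|S_l\|_2\ge\tfrac78\sqrt v,\qquad \|e_l^0-S_l\|_2\le\tfrac18\sqrt v+C\sqrt b.
$$

By (3.1), (3.2), (A.1) and (A.2), $E|S_l|^4\le C(1+K/T)v^2$. Take $\tau=C_2(1+K/T)v$ with $C_2$ so large that

$$
E(|S_l|-\sqrt\tau)_+^2\le E|S_l|^4/\tau\le v/64.
$$

If $v\ge C_3b$ with $C_3$ large, the triangle inequality now gives

$$
\big\|\min(|e_l^0|,\sqrt\tau)\big\|_2\ge\tfrac12\sqrt v.
$$

In that case the variables $\min(|e_l^0|^2,\tau)$ lie in $[0,\tau]$ and have mean at least $v/4$. By the multiplicative Chernoff bound, their average is below $v/8$ with probability at most

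$$
\exp\{-Kv/(32\tau)\}\le\exp\{-\min(K,T)/C\}.
$$

Both $K$ and $T$ are at least of order $\log^2N$, so a union bound over the bands applies. Since $Y_l-A_l\hat F=e_l^0+o_l$, we conclude that, with probability tending to one,

$$
v\le C(\hat v+T^{2-2q}+b)
$$

for all bands. This inequality is trivial when $v<C_3b$.

By (A.2), assumption (A4) and Lemma 1, $\|\hat F-F^*\|^2+\|g^\omega\|^2\le C(v+b)$. Consequently,

$$
\|\hat F-F^*\|^2+\rho+\bar o\le C\hat\nu\big(\|\hat F\|^2+|c|^2\big) \tag{A.6}
$$

for every admissible band. For such a band $\hat\nu\le1/\log N$ and $\hat F\ne0$. Since $\|F^*\|\le C|c|$, (A.6) implies $\|\hat F\|\le C|c|$ for large $N$. Both assertions follow. □

### D. Error of the Local Fit

The selected window, $\hat F$ and $h$ are $\mathcal G$-measurable, and $h\le2N^{-1/(2s+1)}$. For a selected band, $\hat n\le K^{2\beta+1}\le K^{2s+1}$, so $Kh\ge1$ and $Nh\ge\log^2N$. These two inequalities also hold for the plain window.

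The plain window satisfies (3.2). It also satisfies (4.1), with $g_0$ the unit impulse at $d+1$ and $c=\lambda_d/\sqrt2$, apart from the bounded constant $\Lambda(0)ER(x_1)$. We include this constant in $o_l$.

**Lemma 4**

For the selected window let

$$
\delta^2=\|\hat F-F^*\|^2+\|g^\perp\|^2+\|g^\omega\|^2+\bar o.
$$

There is a $\mathcal G$-measurable vector $b$ such that, for every $t\ge1$,

$$
\max_{v\in\{x,a_0,a_1\}}|\tilde F(v)-cR(v)-b|\le t\big(|c|h^s+\delta(Kh)^{-1/2}\big) \tag{A.7}
$$

with conditional probability, given $\mathcal G$, at least $1-C/t^2-C/\log^2N$.

*Proof:* All expectations are conditional on $\mathcal G$. Choose $b$ so that $\int_{U^c}(cR+b-\hat F)f=0$. Let $F^0$ equal $cP_v+b$ on the cell containing $v$, and let it vanish outside $U$. Put

$$
H=cR+b-F^0-\hat F1_{U^c}.
$$

By (A3) and the choice of $b$,

$$
|H|\le M|c|h^s\ \text{ on }U,\qquad |EH|\le C|c|h^{s+1},\qquad E|H|^21_{U^c}\le M\delta^2. \tag{A.8}
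$$

The response in Step 3 equals $A_lF^0+A_lH+\xi_l$. The regressors are $Z_l=\sum_ku_r(k)\varphi(x_{lk})$, where $\varphi\in\mathcal B_m$ is supported in $U$. Their number is fixed, and $|\varphi|\le Ch^{-1/2}$, $|E\varphi|\le Ch^{1/2}$.

Every function $\psi$ supported in $U$ satisfies $\operatorname{var}\psi(x_1)\ge\kappa(1-3h)\|\psi\|^2$. The covariance matrix of the regressors is therefore at least $(\kappa/2)I$. By (A.1), $E|Z_l|^4\le C(1+1/(Th))$. Chebyshev's inequality shows that the empirical Gram matrix is at least $(\kappa/4)I$, except with probability $C/K+C/(Nh)\le C/\log^2N$.

It remains to bound the averages $K^{-1}\sum_l\overline{Z_l}(A_lH+\xi_l)$. The terms $\overline{Z_l}(A_lH+\xi_l^0)$ are i.i.d. Because $g^\perp$ is orthogonal to $u_r$, their mean is $E\{(\varphi-E\varphi)H_r\}$, which is at most $C|c|h^{s+1/2}$ in modulus. By (A.1), (A.8) and the boundedness of $R$, their second moment is at most $C(\delta^2+|c|^2h^{2s})$.

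The terms $\overline{Z_l}o_l$ are martingale differences, since $Z_l$ is centred and independent of everything before block $l$. Their average has second moment at most $C\bar o/K$.

As $Kh\ge1$, each of the averages has root mean square at most

$$
C\big(|c|h^{s+1/2}+\delta K^{-1/2}\big).
$$

On the event where the Gram matrix is at least $(\kappa/4)I$, the normal equations bound the coefficients of $\tilde F-F^0$ by a constant times the largest of these averages. Evaluation at a point multiplies the bound by $Ch^{-1/2}$. Since $F^0(v)=cR(v)+b$, Markov's inequality gives (A.7). □

### E. Proof of Theorem 1

If a band is selected, Lemma 3 gives $\delta^2/K\le C|c|^2/\hat n$, outside an event of vanishing probability. The same bound holds for the plain window, because there $\delta\le C$, $|c|\ge\kappa/\sqrt2$ and $K\asymp N=\hat n$.

By Lemma 4 and (4.4), for $v=x$ and $v=a_1$,

$$
|c|^{-1}\big|\tilde F(v)-\tilde F(a_0)-c\,(R(v)-R(a_0))\big|=O\big(\hat n^{-s/(2s+1)}\big)\quad\text{in probability}.
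$$

Since $|R(a_1)-R(a_0)|\ge\kappa$ and $R$ is bounded, substitution in (4.5) gives

$$
|R_N(x)-R^\circ(x)|=O\big(\hat n^{-s/(2s+1)}\big)\quad\text{in probability}.
$$

It remains to show that $n_N/\hat n=O(1)$ in probability. This is clear if $n_N=N$. Otherwise take a band attaining the maximum in (5.2). Lemma 2, (A.2) and (A.3) give

$$
E\|\hat F-F^*\|^2+E\hat v\le C|c|^2\nu.
$$

By (2.3) and the bound $\nu\le1/\log^2N$, we have $\|\hat F\|\ge|c|/C$ with probability tending to one. Hence, for fixed $t\ge1$, we have $\hat\nu\le Ct\nu$ with probability at least $1-1/t-o(1)$. On this event the band is admissible for large $N$, and $\hat n\ge n_N/(Ct)$.

All the bounds used are uniform under (A1)-(A4). □

## APPENDIX B

In this appendix constants may depend on the two filters.

### A. A Random Matrix Bound

We use the spectrum universality theorem of Reference 16, which reads as follows. Let $X=Z_0+\sum_kZ_k$ be a self-adjoint matrix of order $p$. Here $Z_0$ is deterministic, and the $Z_k$ are independent, centred and self-adjoint with $\|Z_k\|\le r$. Let $X'$ be a self-adjoint Gaussian matrix with the same mean and the same covariances of entries. Put

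$$
\sigma^2=\|E(X-EX)^2\|,\qquad \sigma_*^2=\sup_{\|v\|=\|w\|=1}E|\langle v,(X-EX)w\rangle|^2.
$$

Then, with probability at least $1-pe^{-t}$, the Hausdorff distance between the spectra of $X$ and $X'$ is at most a universal constant times

$$
\sigma_*t^{1/2}+r^{1/3}\sigma^{2/3}t^{2/3}+rt. \tag{B.1}
$$

**Lemma 5**

Let $n^{a}\le D\le n^{1-a}$ for a fixed $a>0$. Let $\Phi$ be an $n\times D$ matrix whose rows are i.i.d., centred, of identity covariance and of norm at most $C\sqrt D$. Let $B$ be a deterministic real $k\times n$ matrix, with $k\le n$ and $\|B\|\le1$, whose columns have squared norms at most $CD/n$. With probability tending to one as $n\to\infty$:

(a) $\|B\Phi\|\le C'\sqrt D$ for a constant $C'$;

(b) if $B$ has orthonormal rows and $k\le D/4$, then all $k$ singular values of $B\Phi$ are at least $\sqrt D/4$.

*Proof:* Apply the quoted theorem to

$$
X=\begin{pmatrix}-\sqrt D\,I_k&B\Phi\\(B\Phi)^{\mathsf T}&\sqrt D\,I_D\end{pmatrix},
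$$

with one summand for each row of $\Phi$. Here $\sigma\le C\sqrt D$, $\sigma_*\le C$ and $r\le C\sqrt D\sqrt{D/n}$. For $t=2\log(2n)$ the quantity (B.1) is $o(\sqrt D)$. The matrix $X'$ is obtained by replacing $\Phi$ with a matrix $\Gamma$ of independent standard normal entries.

The Chevet and Gordon inequalities¹⁷ give

$$
E\|B\Gamma\|\le(\operatorname{tr}B^{\mathsf T}B)^{1/2}+\sqrt D
$$

and, in case (b), $Es_{\min}(B\Gamma)\ge\sqrt D-\sqrt k$. Both singular values are 1-Lipschitz functions of $\Gamma$, so their variances are at most one. Since $\|B\Phi\|\le\|X\|$, part (a) follows.

In case (b), the negative eigenvalues of $X$ are exactly $-(D+s_j^2)^{1/2}$, where $s_1,\dots,s_k$ are the singular values of $B\Phi$. All other eigenvalues are at least $\sqrt D$. The same description applies to $X'$. Closeness of the spectra then gives $s_{\min}(B\Phi)^2\ge D/4-o(D)$. □

### B. Reduction to a Static System

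Let $Q$ be a real polynomial whose zeros are the points $e^{i\theta}$, $\theta$ real, at which $\Omega/\Lambda$ vanishes, with the same multiplicities. If $\alpha=0$, it is a non-zero constant. After multiplying $Q$ by a small constant, we have

$$
|\Lambda(\theta)Q(e^{i\theta})|^2\le\tfrac12|\Omega(\theta)|^2.
$$

The Gaussian noise can therefore be represented as $z=\lambda*\zeta+z'$. Here $\zeta$ is a Gaussian moving average with polynomial $Q$, and $z'$ is an independent stationary Gaussian process with spectrum at least $|\Omega|^2/2$. Then

$$
y_k=\sum_{j\le k}\lambda_{k-j}\big(R(x_j)+\zeta_j\big)+z'_k. \tag{B.2}
$$

The covariance matrix of $z'_1,\dots,z'_N$ has least eigenvalue at least $N^{-C}$. To see this, note that a trigonometric polynomial with $N$ coefficients and unit norm has squared modulus at most $N$. At least half of its energy thus lies at distance $1/(CN)$ or more from the finitely many zeros of $\Omega$. There, $|\Omega|^2$ is bounded below by a fixed power of $1/N$.

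For $1\le k\le N$, the terms of (B.2) with $j\le-N$ have exponentially small mean norm and are independent of $z'$. Deleting them changes the law of the data by $o(1)$ in total variation, uniformly over $|R|\le M$. What remains can be simulated, without knowledge of $R$, from the $2N$ pairs $(x_j,R(x_j)+\zeta_j)$ with $-N<j\le N$.

These pairs have the law of $2N$ consecutive observations in the model

$$
w_j=R(x_j)+\zeta_j,\qquad j=1,\dots,n,\qquad n=2N+\deg Q, \tag{B.3}
$$

where $\zeta$ is now the circular moving average with polynomial $Q$. It is therefore enough to prove (6.2) for (B.3). The noise covariance $\Sigma$ in (B.3) is circulant, with eigenvalues $|Q(e^{2\pi ij/n})|^2$.

### C. Proof of Theorem 3

Put $\eta=N^{-\gamma/2}$ and $h=N^{-\gamma/(2s+1)}$, so that $\eta h^{-1/2}=h^s$. Fix a $C^\infty$ function $\psi$ supported in $(-1/2,1/2)$, with $\int\psi=0$, $\int\psi^2=1$ and $\psi(0)>0$. Let

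$$
\varphi_0(t)=h^{-1/2}\psi\big((t-x)/h\big),\qquad \phi=\big(\varphi_0(x_j)\big)_{j\le n}.
$$

Let $R_*$ be the affine function with $R_*(a_0)=0$ and $R_*(a_1)=1$.

*(a) The case $\alpha=0$.* Compare $R_*$ with $R_*+b\eta\varphi_0$, where $0<b\le1$. Both lie in a fixed $s$-Hölder ball. The noise in (B.3) is white, so the Kullback-Leibler divergence is at most $Cb^2n\eta^2\le C'b^2$. For small $b$, the total variation distance is at most $1/2$. The two values of $R^\circ(x)$ differ by $b\psi(0)h^s$. Every estimate therefore errs by at least half this amount, with probability at least $1/4$, under one of the two hypotheses.

*(b) The case $\alpha\ge1$.* We hide the bump at $x$ behind random details placed elsewhere. Let $D=\lceil N^{\alpha/(\alpha+\beta)}\rceil$, so that $\eta\asymp D^{-\beta-1/2}$. Fix a closed subinterval of $[0,1]$ containing none of $x,a_0,a_1$, and divide it into $D$ equal cells. Let $\varphi_1,\dots,\varphi_D$ be copies of $\psi$ rescaled to these cells and normalized in $L^2$. The matrix $\Phi=(\varphi_l(x_j))_{j\le n,\,1\le l\le D}$ satisfies the conditions of Lemma 5.

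For $0\le b\le1$ consider the random characteristic

$$
R=R_*+b\eta\varphi_0+\eta\sum_{l=1}^D\vartheta_l\varphi_l. \tag{B.4}
$$

The $\vartheta_l$ are independent of each other, of the inputs and of the noise, with density $\cos^2(\pi t/2)$ on $[-1,1]$. Every realization lies in a fixed $\beta$-Hölder ball, and has bounded $s$-Hölder norm on fixed neighbourhoods of the three points. Hence (A3) and (A4) hold for large $M$. Moreover, $R^\circ(x)=R_*(x)+b\psi(0)h^s$, whatever the value of $\vartheta$.

Let $\mathcal E\subset\mathbb R^n$ be the Fourier subspace of frequencies within $\epsilon D/n$ of a zero of $Q$. For a small fixed $\epsilon>0$, its dimension is at most $D/4$. Let the rows of $B$ form an orthonormal basis of $\mathcal E$. Let $W$ equal $\Sigma^{-1}$ on $\mathcal E^\perp$ and zero on $\mathcal E$.

All zeros of $Q$ have multiplicity at most $\alpha$, and $2\alpha>1$. Summation over the Fourier frequencies outside $\mathcal E$ gives

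$$
\|W\|\le w_*,\qquad \operatorname{tr}W\le Dw_*,\qquad\text{where } w_*=C(n/D)^{2\alpha}. \tag{B.5}
$$

By the choice of $D$, the product $\eta^2Dw_*$ is bounded.

The matrices $B^{\mathsf T}B$ and $W$ are circulant, so their diagonals are constant. Lemma 5 thus applies both to $B$ and to $(W/w_*)^{1/2}$. In addition, $E\|B\phi\|^2=\dim\mathcal E$ and $E\,\phi^{\mathsf T}W\phi=\operatorname{tr}W$. By Lemma 5 and Markov's inequality, there is a set of inputs of probability at least $3/4$ on which

$$
s_{\min}(B\Phi)\ge\sqrt D/4,\qquad \|B\phi\|\le C\sqrt D,\qquad \|W^{1/2}\Phi\|+\|W^{1/2}\phi\|\le C\sqrt{Dw_*}.
$$

Fix such inputs. There is then a vector $u\in\mathbb R^D$ with $B\Phi u=B\phi$ and $\|u\|\le C$. The vector $e=\phi-\Phi u$ lies in $\mathcal E^\perp$ and satisfies $\eta\|W^{1/2}e\|\le C$. Under (B.4), the observations in (B.3) obey

$$
\big(w_j-R_*(x_j)\big)_{j\le n}=\eta\Phi(\vartheta+bu)+(\zeta+b\eta e). \tag{B.6}
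$$

The total variation distance between the laws of $\zeta+b\eta e$ and $\zeta$ is at most $b\eta\|W^{1/2}e\|\le Cb$.

The square root of the density of $\vartheta_l$ has a derivative of $L^2$ norm $\pi/2$. Squared Hellinger distances are subadditive over products. The total variation distance between the laws of $\vartheta+bu$ and $\vartheta$ is therefore at most $\pi b\|u\|/2\le Cb$.

By (B.6), the conditional laws of the data for the parameter values $b$ and $0$ are within $Cb$ of each other. The unconditional laws are thus within $1/4+Cb$, which is at most $1/2$ for a small fixed $b$. As in case (a), every estimate errs by at least $b\psi(0)h^s/2$ with probability at least $1/4$ under one of the two priors. The same then holds for some characteristic in the support of that prior. Since $h^s=N^{-\gamma s/(2s+1)}$, this proves (6.2). □
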